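\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Counting the influential couples of a Boolean function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tanguy introduced the influence of a couple of coordinates of a Boolean function on $\{-1,1\}^n$, and showed that a balanced function with small ordinary influences has a couple of influence at least of order $(\log n/n)^2$. We ask how many such couples there must be. Suppose that the variance is bounded below and that all ordinary influences are $O(\log n/n)$, so that the Kahn--Kalai--Linial theorem is tight. We prove that, for large $n$, a positive proportion of all couples then reach this order. Both the number and the order are optimal. The proof goes through a dimension-free inequality in which the influence of each couple is capped at the product of the two ordinary influences. For arbitrary Boolean functions we obtain a sharp count at a lower threshold. In particular, if each coordinate forms a couple of non-zero influence with at most $\Delta$ coordinates, the function is $\varepsilon$-close to a function of $O(\Delta\log(\Delta/\varepsilon))$ coordinates.
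\end{abstract}
\maketitle

\section{Introduction}

Let $\mu$ be the uniform measure on $C_n=\{-1,1\}^n$ and write $[n]=\{1,\ldots,n\}$. Boolean functions take their values in $\{-1,1\}$; we refer to \cite{Odo} for background. Let $\tau_i$ be the flip of the $i$-th coordinate and, for $h:C_n\to\R$, let $\partial_ih(x)=x_i\big(h(x)-h(\tau_ix)\big)/2$. The letters $c$ and $C$ denote positive absolute constants, whose values may vary.

\begin{defn}
Let $f$ be a Boolean function and let $A_i=\{x:f(x)\neq f(\tau_ix)\}$ be the event that $i$ is pivotal. The influence of $i$ is $I_i=\mu(A_i)$, and the total influence is $I(f)=\sum_iI_i$. The influence of the couple $(i,j)\in[n]^2$ is
\[
I_{(i,j)}=\|\partial_i\partial_jf\|_1\quad\text{if }i\neq j,\qquad I_{(i,i)}=I_i.
\]
\end{defn}

The last notion is the one of Tanguy \cite{Tan}, applied to $(1+f)/2$. Up to a factor $2$, it is the probability that $i$ and $j$ are simultaneously pivotal. At first order, the basic result is the following.

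\begin{thm}[Kahn--Kalai--Linial \cite{KKL}]\label{thm.kkl}
Every Boolean function satisfies $\max_iI_i\geq c\Var(f)\log n/n$.
\end{thm}

Its dimension-free form, contained in Talagrand's inequality \cite{Tal}, reads
\begin{equation}\label{eq.kkl}
I(f)\geq c\Var(f)\log(1/p),\qquad p=\max_iI_i.
\end{equation}
Both bounds are attained, up to constants, by the Tribes function of Ben-Or and Linial \cite{BL}. There the coordinates are split into blocks of size $k$, with $2^{-k}$ of order $\log n/n$, and the function equals $1$ when some block contains only ones. At second order, one has the following alternative.

\begin{thm}[Tanguy \cite{Tan}]\label{thm.tanguy}
There is an absolute constant $\eta\in(0,1)$ such that every Boolean function has either a coordinate with $I_i\geq c(\Var(f)/n)^{1/(1+\eta)}$, or a couple $i\neq j$ with $I_{(i,j)}\geq c\Var(f)(\log n/n)^2$.
\end{thm}

Oleszkiewicz \cite{Ole} then showed that a function all of whose couples $i\neq j$ have influence $o((\log n/n)^2)$ is close to a constant or to some $\pm x_i$. Przyby{\l}owski \cite{Prz} extended these results to sets of any fixed size and constructed matching examples. More recently, Han and Li \cite{HL} proved Talagrand and Eldan--Gross inequalities of every order.

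These works bound from below the largest influence of a couple, or a sum over all couples. They leave open how many couples are influential. Suppose that $f$ is balanced and that all $I_i$ are $O(\log n/n)$. The second order Talagrand inequality gives $\sum_{i\neq j}I_{(i,j)}\geq c\log^2n$. Since $I_{(i,j)}\leq I_i$, this forces a number of order $n\log n$ of couples to have influence at least $c(\log n/n)^2$. It cannot force more, because in the Tribes function the $O(n\log n)$ couples lying inside a block already contribute an amount of order $\log^2n$ to the sum.

The purpose of this note is to show that the true number is of order $n^2$. We prove that the sum keeps its order of magnitude when each term is capped at $I_iI_j$, the probability that $A_i\cap A_j$ would have if the two events were independent.

\begin{thm}\label{thm.main}
Let $f$ be a non-constant Boolean function and $p=\max_iI_i$. Assume that $I(f)\leq K\log(1/p)$, with $K\geq1$. Then
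\begin{equation}\label{eq.main}
\sum_{i,j=1}^n\min\big\{I_{(i,j)},\,I_iI_j\big\}\geq c\bigg(\frac{\Var(f)}{K}\bigg)^{C}\log^2\frac1p .
\end{equation}
\end{thm}

\begin{rem}
The left-hand side is at most $I(f)^2\leq K^2\log^2(1/p)$, and its diagonal terms contribute at most $Kp\log(1/p)$. So \eqref{eq.main} is sharp when $K$ and $1/\Var(f)$ are bounded, that is, for roughly balanced functions which are extremal in \eqref{eq.kkl} up to a constant. No symmetry or monotonicity is assumed. We have not optimized the exponent $C$.
\end{rem}

This yields an alternative of the same shape as Theorem \ref{thm.tanguy}.

\begin{cor}\label{cor.main}
There are absolute constants $c,C>0$ with the following property. Let $f$ be a non-constant Boolean function, $K\geq1$ and $\delta=c(\Var(f)/K)^C$, and assume that $n\geq1/\delta$. Then either some coordinate satisfies $I_i>K\log n/n$, or at least $\delta n^2$ couples $i\neq j$ satisfy
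\[
I_{(i,j)}\geq\delta\bigg(\frac{\log n}{n}\bigg)^2 .
\]
\end{cor}

\begin{rem}
The order $(\log n/n)^2$ cannot be increased: in the Tribes function, two coordinates from different blocks are simultaneously pivotal with probability at most $4^{1-k}$. A Tribes function of about $n/K$ of the coordinates shows that the proportion of couples has to decay polynomially in $K$. Since our threshold also decays with $K$, the corollary does not contain Theorem \ref{thm.tanguy} when $K$ is unbounded.
\end{rem}

Our second result needs no upper bound on the influences. In exchange, its threshold is lower in general.

\begin{thm}\label{thm.general}
Let $f$ be a Boolean function having $m\geq1$ coordinates of influence at least $\lambda>0$. Then there is a coordinate $k$ such that
\[
\#\bigg\{i\in[n]:I_{(i,k)}>\frac{\lambda^2}{20n}\bigg\}\geq\frac{m}{1+8\log(1/\lambda)} .
\]
\end{thm}

\begin{cor}\label{cor.junta}
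Let $f$ be a Boolean function and $\Delta\geq1$. Assume that, for each $k$, at most $\Delta$ indices $i\in[n]$ satisfy $I_{(i,k)}\neq0$. Then the $m$-th largest influence of $f$ is at most $e^{(1-m/\Delta)/8}$. Moreover, for $0<\varepsilon\leq1/2$, outside a set of measure at most $\varepsilon$ the function $f$ coincides with a Boolean function of at most $\lceil8\Delta\log(5\Delta/\varepsilon)\rceil$ coordinates.
\end{cor}

The count in Theorem \ref{thm.general} is optimal up to a constant, even if the threshold is replaced by $0$. The closest structural results that we know are the extensions of the Friedgut--Kalai--Naor theorem in \cite{JOW,RS}. They concern Boolean functions which are close to a sum of functions of disjoint blocks of coordinates. In our setting the influential couples may form any sparse graph, so there are no blocks and no independent summands.

Section \ref{two} collects the tools, in particular a decorrelation lemma. Theorem \ref{thm.main} and Corollary \ref{cor.main} are proved in Section \ref{three}, and Theorem \ref{thm.general} and Corollary \ref{cor.junta} in Section \ref{four}. Section \ref{five} lists some open questions.

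\section{Framework and tools}\label{two}

\subsection{The semigroup}
Write $h=\sum_S\hat h(S)\chi_S$ for the Fourier--Walsh expansion, $\nabla h=(\partial_ih)_{i\in[n]}$, and $|\cdot|$ for the Euclidean norm. The Bonami--Beckner semigroup is given by $Q_t\chi_S=e^{-t|S|}\chi_S$. It is an average of translations of the group $C_n$, and $\partial_iQ_t=e^{-t}Q_t\partial_i$.

We use hypercontractivity in the following form \cite[Chapter 9]{Odo}. Let $q\geq2$ and $r=q/(q-1)$, and let $\Pi$ be the orthogonal projection onto the functions of degree at most $d$. Then
\begin{equation}\label{eq.hyper}
\|\Pi h\|_q\leq(q-1)^{d/2}\|\Pi h\|_2,\qquad\|\Pi h\|_2\leq(q-1)^{d/2}\|h\|_r .
\end{equation}
The next estimates are standard; the first one is the reverse Poincar\'e inequality.

\begin{lem}\label{lem.gradient}
For $0<t\leq1/2$ and $h:C_n\to\R$, we have pointwise
\[
|Q_t\nabla h|^2\leq t^{-1}Q_t(h^2),\qquad|Q_t\nabla h|\leq Ct^{-1}\big(Q_t|h|^{10/9}\big)^{9/10}.
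\]
\end{lem}

\begin{proof}
We have $Q_th(x)=\E h(Y)$, where $Y\in C_n$ has independent coordinates with means $e^{-t}x_i$. For a unit vector $b\in\R^n$, put $Z=\sum_ib_i(Y_i-e^{-t}x_i)$. Then
\[
\E[h(Y)Z]=(1-e^{-2t})\,b\cdot Q_t\nabla h(x).
\]
Here $\E Z^2=1-e^{-2t}\geq t$, and $\|Z\|_{10}\leq C$ by Hoeffding's inequality. H\"older's inequality gives both bounds.
\end{proof}

\subsection{Influences}
Let $f$ be Boolean. Then $|\partial_if|=1_{A_i}$ and $I(f)=\sum_S|S|\hat f(S)^2$. The second inequality of \eqref{eq.hyper}, with $q=4$, gives the estimate behind Theorem \ref{thm.kkl}:
\begin{equation}\label{eq.low}
\sum_{S\ni i,\ |S|\leq D}\hat f(S)^2\leq3^DI_i^{3/2}\qquad(D\geq0).
\end{equation}
On a two-dimensional face in the directions $i\neq j$, the function $|\partial_i\partial_jf|$ is constant and equal to $0$, $1/2$ or $1$. The face then contains respectively $0$, $1$ or $4$ points of $A_i\cap A_j$. Hence
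\begin{equation}\label{eq.joint}
\mu(A_i\cap A_j)\leq I_{(i,j)}\leq2\mu(A_i\cap A_j).
\end{equation}

\subsection{A decorrelation lemma}
Fix $d>0$, $q\geq2$ and $r=q/(q-1)$. For $B\subset[n]$, let $\Pi_B$ be the orthogonal projection onto the span of the $\chi_S$ with $|S\cap B|\leq d$. These projections commute. Define the mixed norm
\[
\|h\|_{[B]}=\Big\|\,\|h\|_{L^q(x_B)}\Big\|_{L^r(x_{B^c})}\geq\|h\|_r .
\]

\begin{lem}\label{lem.decor}
For all $B,B'\subset[n]$, $k\in[n]$ and $h,h':C_n\to\R$,
\begin{gather}
\|h-\Pi_Bh\|_2^2\leq\frac1d\sum_{l\in B}\|\partial_lh\|_2^2,\label{eq.trunc}\\
\|\partial_k\Pi_Bh\|_{[B]}\leq q^{d}\|\partial_kh\|_r,\qquad
\|\partial_k\Pi_B\Pi_{B'}h\|_{[B]}\leq q^{2d}\|\partial_kh\|_r,\label{eq.mixed}\\
|\Cov(h,h')|\leq\sum_{l=1}^n\|\partial_lh\|_{[B^c]}\,\|\partial_lh'\|_{[B]}.\label{eq.cov}
\end{gather}
\end{lem}

\begin{proof}
The sum in \eqref{eq.trunc} equals $\sum_S|S\cap B|\hat h(S)^2$, which proves that inequality.

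Applying \eqref{eq.hyper} in the variables $x_B$, with $x_{B^c}$ fixed, gives $\|\Pi_Bh\|_{[B]}\leq q^d\|h\|_r$. The operator $x_k\partial_k$ is a Fourier multiplier, so it commutes with $\Pi_B$. This gives the first part of \eqref{eq.mixed}. The second part follows by applying the first one twice.

For \eqref{eq.cov}, H\"older's inequality and then Minkowski's inequality (recall that $q\geq r$) give, for any functions $\varphi,\psi$,
\[
\E|\varphi\psi|\leq\Big\|\,\|\varphi\|_{L^r(x_B)}\Big\|_{L^q(x_{B^c})}\|\psi\|_{[B]}\leq\|\varphi\|_{[B^c]}\|\psi\|_{[B]} .
\]
The norm $\|\cdot\|_{[B]}$ is translation invariant, so $Q_t$ is a contraction for it. We conclude with the representation
\[
\Cov(h,h')=\sum_{l=1}^n\int_0^\infty e^{-t}\,\E\big[\partial_lh\;Q_t\partial_lh'\big]\,dt .\qedhere
\]
\end{proof}

\begin{rem}
Thus a function of low degree outside $B$ and a function of low degree inside $B$ are almost uncorrelated when their derivatives are small, whatever their total degrees. Since \eqref{eq.cov} only involves absolute values of derivatives, this remains true after composition with Lipschitz maps. Combining the semigroup representation with hypercontractivity is the method of \cite{CL,Tan}. The idea of exploiting low degree in a subset of the coordinates appears in \cite{BKK,KKLMS}.
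\end{rem}

\section{Proof of Theorem \ref{thm.main}}\label{three}

The idea is as follows. If few couples were influential, each event $A_i$ would depend mainly on a small set $N_i$ of coordinates. Lemma \ref{lem.decor} should then make most pairs $A_i,A_j$ nearly independent, and so most couples would be influential by \eqref{eq.joint}. The difficulty is that these events are rare: an approximation of $A_i$ with a small relative error may change $A_i\cap A_j$ completely. We get around this by summing over $j$ against weights whose sum is bounded pointwise.

Let $T$ be the left-hand side of \eqref{eq.main}, and put
\[
v=\Var(f),\qquad\ell=\log(1/p),\qquad\kappa=v/K.
\]
Thus $\kappa\leq v\leq1$ and $I(f)\leq v\ell/\kappa$. We prove that $T\geq c\kappa^{300}\ell^2$. One diagonal term gives $T\geq p^2$. This suffices if $p$ is larger than an absolute constant. It also suffices if $\kappa\leq p^{1/100}$, because $p\ell^2\leq1$. We therefore assume that
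\begin{equation}\label{eq.standing}
p\leq p_0\qquad\text{and}\qquad\kappa\geq p^{1/100},
\end{equation}
where $p_0$ is a sufficiently small absolute constant.

\subsection{Smoothing the pivotal events}
We first replace the functions $1_{A_i}$ by more regular ones. Put $\Lambda=64000\,\kappa^{-3}\ell$.

\begin{prop}\label{prop.smooth}
Assume \eqref{eq.standing}. There are a set $V\subset[n]$ with $|V|\leq p^{-21/\kappa}$ and functions $u_i:C_n\to[0,1]$, $i\in V$, with the following properties. We write $m_i=\E u_i^2$ and $M=\sum_{i\in V}m_i$.
\begin{enumerate}
\item[(a)] $\sum_{i\in V}u_i^2\leq\Lambda$ pointwise, and $m_i\leq I_i$.
\item[(b)] $\E[u_iu_j]\leq4I_{(i,j)}$ for distinct $i,j\in V$.
\item[(c)] For every $k\in[n]$ and $i\in V$, we have $\|\partial_ku_i\|_2^2\leq16I_{(i,k)}$. Moreover,
\[
\sum_{i\in V}\|\partial_ku_i\|_2^2\leq16\Lambda I_k,\qquad
\sum_{i\in V}\|\partial_ku_i\|_1\leq C\Lambda^{3/2}I_k^{9/10}.
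\]
\item[(d)] $M\geq\kappa^2\ell/4000$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $V=\{i:I_i\geq p^{20/\kappa}\}$. By \eqref{eq.standing} we have $I(f)\leq1/p$, whence the bound on $|V|$. Set
\[
g=Q_{1/\Lambda}f,\qquad u_i=\big(4|\partial_ig|-3\big)_+ .
\]

(a) We have $u_i\leq|\partial_ig|\leq1$ and $\|\partial_ig\|_2^2\leq I_i$. Lemma \ref{lem.gradient} gives $|\nabla g|^2\leq\Lambda$.

(b) Suppose that $u_i(x)u_j(x)>0$ and, say, $g(x)\geq0$. Since $|g|\leq1$, we get $g(x)-g(\tau_ix)>3/2$ and $g(\tau_jx)<-1/2$. Hence
\[
4|\partial_i\partial_jg(x)|\geq g(x)-g(\tau_ix)-g(\tau_jx)+g(\tau_i\tau_jx)>1 .
\]
So $u_iu_j\leq4|\partial_i\partial_jg|$ everywhere, and $\|\partial_i\partial_jg\|_1\leq I_{(i,j)}$.

(c) We have $|\partial_ku_i|\leq4|\partial_i\partial_kg|\leq4|Q_{1/\Lambda}\partial_i\partial_kf|$, and $|\partial_i\partial_kf|\leq1$. This gives the first bound. The second one follows from Lemma \ref{lem.gradient} with $h=\partial_kf$. Since $|\nabla g|^2\leq\Lambda$, at most $2\Lambda$ of the $u_i$ are non-zero at a given point, and therefore at most $4\Lambda$ of the $\partial_ku_i$. By the Cauchy--Schwarz inequality and Lemma \ref{lem.gradient},
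\[
\sum_{i\in V}|\partial_ku_i|\leq8\sqrt\Lambda\,|Q_{1/\Lambda}\nabla\partial_kf|\leq C\Lambda^{3/2}\big(Q_{1/\Lambda}1_{A_k}\big)^{9/10}.
\]
Jensen's inequality gives the third bound.

(d) Let $D=8\ell/\kappa$. The non-empty sets $S$ carry a total Fourier weight $v$. We discard three families.
\begin{itemize}
\item The sets with $|S|>D$ have weight at most $I(f)/D$.
\item By \eqref{eq.low}, the non-empty sets with $|S|\leq\ell/4$ have weight at most $3^{\ell/4}p^{1/2}I(f)\leq p^{1/5}I(f)$.
\item By \eqref{eq.low}, the sets $S\not\subset V$ with $|S|\leq D$ have weight at most $3^Dp^{10/\kappa}I(f)\leq pI(f)$.
\end{itemize}
By \eqref{eq.standing}, each of these weights is at most $v/8$. So the sets $S\subset V$ with $\ell/4<|S|\leq D$ have weight at least $v/2$. With $a_i=Q_{1/D}\partial_if$, it follows that
\[
\sum_{i\in V}\E[a_i\,\partial_if]=\sum_S|S\cap V|\,e^{-(|S|-1)/D}\hat f(S)^2\geq\frac{v\ell}{8e}.
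\]
The Cauchy--Schwarz inequality then gives
\[
\sum_{i\in V}\E[a_i^21_{A_i}]\geq\frac{v^2\ell^2}{64e^2I(f)}\geq\frac{v\kappa\ell}{500}.
\]
At a point of $A_i$ where $|\partial_i(f-g)|\leq1/8$, we have $u_i\geq1/2$. As $|a_i|\leq1$, we obtain
\[
a_i^21_{A_i}\leq4u_i^2+8a_i^2|\partial_i(f-g)|
\]
everywhere. Since $a_i$ does not depend on $x_i$, we have $\E[a_i^2|\partial_i(f-g)|]\leq\E[a_i^2|f-g|]$. Finally, $\sum_ia_i^2\leq D$ by Lemma \ref{lem.gradient}, and $\E|f-g|=1-\E[fg]\leq I(f)/\Lambda$. Altogether,
\[
\frac{v\kappa\ell}{500}\leq4M+\frac{8DI(f)}{\Lambda}\leq4M+\frac{v\kappa\ell}{1000},
\]
and (d) follows because $v\geq\kappa$.
\end{proof}

\subsection{Localization}
Until the end of the proof, $i$ and $j$ range over $V$, and $k$ over $[n]$. Let
\[
N_i=\{k\in[n]:I_{(i,k)}\geq I_iI_k\}.
\]
Then $i\in N_i$, and by the definition of $T$,
\begin{equation}\label{eq.T}
\sum_i\sum_{k\notin N_i}I_{(i,k)}\leq T,\qquad\sum_i\sum_{k\in N_i}I_iI_k\leq T .
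\end{equation}
We use Lemma \ref{lem.decor} with
\[
q=\frac{210}{\kappa},\qquad d=\frac{\ell}{16\log q}\geq c\kappa\ell,
\]
so that $|V|^{1/q}\leq p^{-1/10}$ and $q^{4d}=p^{-1/4}$. Let $\theta(s)=\min(s^2,1)$, a $2$-Lipschitz function, and define
\[
\phi_i=u_i^2=\theta(u_i),\qquad\alpha_i=\theta\big(\Pi_{N_i^c}u_i\big),\qquad\beta_{ij}=\theta\big(\Pi_{N_j}\Pi_{N_i^c}u_i\big).
\]
These functions take values in $[0,1]$ and have mean at most $m_i$. We measure their distances in terms of
\[
\mathcal E=8\Lambda\sqrt{MT/d},
\]
using the inequality $\|\theta(h)-\theta(h')\|_1\leq\|h-h'\|_2(\|h\|_2+\|h'\|_2)$. By Cauchy--Schwarz, \eqref{eq.trunc}, (c) and \eqref{eq.T},
\begin{equation}\label{eq.e1}
\sum_i\|\phi_i-\alpha_i\|_1\leq2\sqrt M\bigg(\sum_i\|u_i-\Pi_{N_i^c}u_i\|_2^2\bigg)^{1/2}\leq2\sqrt M\sqrt{\frac{16T}{d}}=\frac{\mathcal E}{\Lambda}.
\end{equation}
In the same way, since $m_j\leq I_j$ and $M\leq\Lambda$,
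\begin{equation}\label{eq.e2}
\begin{split}
\sum_{i,j}m_j\|\alpha_i-\beta_{ij}\|_1
&\leq2M\bigg(\sum_jm_j\sum_i\|u_i-\Pi_{N_j}u_i\|_2^2\bigg)^{1/2}\\
&\leq2M\bigg(\frac{16\Lambda}{d}\sum_j\sum_{k\in N_j}I_jI_k\bigg)^{1/2}\leq\mathcal E .
\end{split}
\end{equation}
Together, these two estimates give
\begin{equation}\label{eq.e3}
\sum_{i,j}m_j\|\phi_i-\beta_{ij}\|_1\leq2\mathcal E .
\end{equation}

\subsection{Decorrelation}
The truncated functions need not satisfy the pointwise bound of (a). We record the excess:
\begin{equation}\label{eq.rho}
\rho_i=\Big(\sum_j\beta_{ji}-\Lambda\Big)_+\leq\sum_j|\beta_{ji}-\phi_j| .
\end{equation}
Put $\omega_k=\sum_i\|\partial_ku_i\|_r$. By \eqref{eq.mixed}, each of the norms
\[
\|\partial_k\alpha_i\|_{[N_i^c]},\qquad\|\partial_k\beta_{ij}\|_{[N_i^c]},\qquad\|\partial_k\beta_{ij}\|_{[N_j]}
\]
is at most $2q^{2d}\|\partial_ku_i\|_r$. It follows that
\[
\big\|\partial_k|\alpha_i-\beta_{ij}|\big\|_{[N_i^c]}\leq4q^{2d}\|\partial_ku_i\|_r,\qquad\|\partial_k\rho_i\|_{[N_i]}\leq2q^{2d}\omega_k .
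\]
Apply \eqref{eq.cov} with $B=N_i$. Each of the three sums
\begin{equation}\label{eq.three}
\sum_i|\Cov(\alpha_i,\rho_i)|,\qquad\sum_{i,j}\big|\Cov(|\alpha_i-\beta_{ij}|,\beta_{ji})\big|,\qquad\sum_{i,j}|\Cov(\beta_{ij},\beta_{ji})|
\end{equation}
is then at most $R=8q^{4d}\sum_k\omega_k^2$.

Let us check that $R$ is negligible. We have $|\partial_ku_i|\leq1$ and $1/r\geq0.99$. By H\"older's inequality and (c),
\[
\omega_k\leq\sum_i\|\partial_ku_i\|_1^{1/r}\leq|V|^{1/q}\Big(\sum_i\|\partial_ku_i\|_1\Big)^{1/r}\leq Cp^{-1/10}\Lambda^{3/2}I_k^{0.89}.
\]
Since $\sum_kI_k^{1.78}\leq p^{0.78}I(f)\leq p^{0.78}\Lambda$, we get $R\leq Cp^{0.33}\Lambda^4$. By (d) and \eqref{eq.standing},
\begin{equation}\label{eq.R}
\frac{R}{M^2}\leq Cp^{0.33}\kappa^{-16}\ell^2\leq Cp^{0.17}\ell^2\leq\frac1{10}.
\end{equation}

\subsection{End of the proof}
Define the weights $\sigma_{ji}=\beta_{ji}\Lambda/(\Lambda+\rho_i)$. They satisfy, pointwise,
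\[
0\leq\sigma_{ji}\leq\beta_{ji},\qquad\sum_j\sigma_{ji}\leq\Lambda,\qquad\sum_j(\beta_{ji}-\sigma_{ji})=\rho_i .
\]
We compare $F_{ij}=\phi_i\sigma_{ji}$ with the symmetric array $H_{ij}=\beta_{ij}\beta_{ji}$. We have
\[
|F_{ij}-H_{ij}|\leq|\phi_i-\alpha_i|\sigma_{ji}+\alpha_i(\beta_{ji}-\sigma_{ji})+|\alpha_i-\beta_{ij}|\beta_{ji}.
\]
Sum over $i,j$ and take expectations. The first term contributes at most $\mathcal E$, by \eqref{eq.e1}. By \eqref{eq.three}, \eqref{eq.rho} and \eqref{eq.e3}, the second one contributes
\[
\sum_i\E[\alpha_i\rho_i]\leq\sum_im_i\E\rho_i+R\leq2\mathcal E+R .
\]
The third one contributes at most $\mathcal E+R$, by \eqref{eq.three} and \eqref{eq.e2}. Hence
\begin{equation}\label{eq.FH}
\sum_{i,j}\|F_{ij}-H_{ij}\|_1\leq4\mathcal E+2R .
\end{equation}

Next, we have
\[
m_im_j-\E\beta_{ij}\,\E\beta_{ji}\leq m_j\|\phi_i-\beta_{ij}\|_1+m_i\|\phi_j-\beta_{ji}\|_1 ,
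\]
and the couples with $j\in N_i$ contribute at most $T$ to $M^2=\sum_{i,j}m_im_j$. By \eqref{eq.e3} and \eqref{eq.three}, it follows that
\begin{equation}\label{eq.H}
\sum_{i,j:\,j\notin N_i}\E H_{ij}\geq M^2-T-4\mathcal E-R .
\end{equation}

Finally, $F_{ij}\leq u_i^2$, $F_{ji}\leq u_j^2$ and $H_{ij}=H_{ji}$. Therefore
\[
u_iu_j\geq\min(F_{ij},F_{ji})\geq H_{ij}-|F_{ij}-H_{ij}|-|F_{ji}-H_{ji}| .
\]
Take expectations and sum over the couples with $j\notin N_i$. By (b) and \eqref{eq.T}, the left-hand side is at most $4T$. So \eqref{eq.FH} and \eqref{eq.H} give $4T\geq M^2-T-12\mathcal E-5R$. In view of \eqref{eq.R},
\[
\frac{M^2}{2}\leq5T+96\Lambda\sqrt{MT/d}.
\]
We conclude that
\[
T\geq c\min\bigg\{M^2,\frac{M^3d}{\Lambda^2}\bigg\}\geq c\kappa^{13}\ell^2 ,
\]
which proves Theorem \ref{thm.main}.\qed

\subsection{Proof of Corollary \ref{cor.main}}
We take $\delta=c_0(v/K)^{302}$, with $c_0\leq1/2$ to be chosen. Assume that $p\leq K\log n/n$. The condition $n\geq1/\delta$ gives $n\geq2$ and $K\leq n^{1/4}$. Hence $p\leq n^{-1/4}$ and $I(f)\leq4K\log(1/p)$. Theorem \ref{thm.main} yields
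\[
T\geq c_1(v/K)^{300}\log^2n\geq3K^2\delta\log^2n ,
\]
where $c_1$ is an absolute constant and we have chosen $c_0\leq c_1/3$.

Let $N$ be the number of couples $i\neq j$ with $I_{(i,j)}\geq\delta(\log n/n)^2$. Each of them contributes at most $p^2$ to $T$, and so does each diagonal couple. Thus
\[
T\leq(N+n)K^2\bigg(\frac{\log n}{n}\bigg)^2+\delta\log^2n .
\]
It follows that $N+n\geq2\delta n^2$. Since $n\leq\delta n^2$, we get $N\geq\delta n^2$.\qed

\section{Functions with arbitrary influences}\label{four}

Here entropy replaces hypercontractivity. For a probability density $w$ on $(C_n,\mu)$, let $\Ent(w)=\E[w\log w]$. We use Pinsker's inequality $\|w-1\|_1^2\leq2\Ent(w)$. We also use Shearer's inequality, in the form applied to read-$k$ families in \cite{GLSS}: if each coordinate belongs to at most $\Delta$ of the sets $B_1,\ldots,B_m$, then
\begin{equation}\label{eq.shearer}
\sum_{j=1}^m\Ent\big(\E[w\,|\,x_{B_j}]\big)\leq\Delta\Ent(w).
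\end{equation}

\subsection{Proof of Theorem \ref{thm.general}}
Let $W$ be a set of $m$ coordinates of influence at least $\lambda$, and let $\zeta=\lambda^2/(20n)$. For $i\in W$, we now put $N_i=\{k\in[n]:I_{(i,k)}>\zeta\}$; this set contains $i$. Let
\[
\Delta=\max_{k\in[n]}\#\{i\in W:k\in N_i\}.
\]
By symmetry, $|N_i\cap W|\leq\Delta$ for $i\in W$.

Let $h_i=\E[1_{A_i}\,|\,x_{N_i}]$. Since $|\partial_k1_{A_i}|\leq|\partial_k\partial_if|\leq1$, the Poincar\'e inequality in the coordinates outside $N_i$ gives
\[
\|1_{A_i}-h_i\|_1=2\|1_{A_i}-h_i\|_2^2\leq2\sum_{k\notin N_i}I_{(i,k)}\leq2n\zeta .
\]
Let $i,j\in W$ with $j\notin N_i$. By \eqref{eq.joint},
\[
\E[h_ih_j]\leq\zeta+4n\zeta\leq\lambda^2/4 .
\]
Consider the probability densities $w_{ij}=\E[1_{A_i}\,|\,x_{N_i\cap N_j}]/I_i$. Given $x_{N_i\cap N_j}$, the functions $h_i$ and $h_j$ are independent. Hence $\E[h_ih_j]=I_iI_j\E[w_{ij}w_{ji}]$, and $\E[w_{ij}w_{ji}]\leq1/4$. It follows that $\E\min(w_{ij},w_{ji})\leq1/2$, that is, $\|w_{ij}-w_{ji}\|_1\geq1$. Pinsker's inequality then gives
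\[
1\leq\big(\|w_{ij}-1\|_1+\|w_{ji}-1\|_1\big)^2\leq4\Ent(w_{ij})+4\Ent(w_{ji}).
\]
There are at least $m(m-\Delta)$ such couples $(i,j)$. Sum over them, and apply \eqref{eq.shearer} to each density $1_{A_i}/I_i$, whose entropy is $\log(1/I_i)\leq\log(1/\lambda)$. We obtain
\[
m(m-\Delta)\leq8\sum_{i,j\in W}\Ent(w_{ij})\leq8m\Delta\log(1/\lambda),
\]
which is the required bound on $\Delta$.\qed

\subsection{Proof of Corollary \ref{cor.junta}}
If the $m$-th largest influence $\lambda$ is positive, Theorem \ref{thm.general} gives $m\leq\Delta(1+8\log(1/\lambda))$. This is the first claim.

Let $s=\lceil8\Delta\log(5\Delta/\varepsilon)\rceil$; we may assume that $s<n$. Let $J$ consist of the $s$ most influential coordinates, and let $h$ be the sign of $\E[f\,|\,x_J]$, with ties broken in favour of $1$. By the Poincar\'e inequality,
\[
\mu(f\neq h)\leq\frac12\big\|f-\E[f\,|\,x_J]\big\|_2^2\leq\frac12\sum_{m>s}e^{(1-m/\Delta)/8}\leq5\Delta e^{-s/(8\Delta)}\leq\varepsilon .
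\]
This is the second claim.\qed

\begin{rem}
\begin{enumerate}
\item The logarithm in Theorem \ref{thm.general} is necessary, as a variant of the sink function of \cite{CMS} shows. Attach $b\geq1$ coordinates to each edge of the complete graph on $s\geq3$ vertices, so that $n=b\binom s2$. Orient each edge according to the product of its coordinates, and let $f=1$ if the resulting tournament has a sink. There is at most one sink, so $(1+f)/2$ is the sum over the vertices of the indicator of being a sink. Hence $I_{(i,k)}=0$ when $i$ and $k$ are attached to disjoint edges, and each $k$ has at most $b(2s-3)\leq4n/s$ partners of non-zero influence. A coordinate of the edge $\{y,z\}$ is pivotal when all other edges at $y$ point to $y$ and some other edge at $z$ points away from $z$. So all $n$ influences are at least $\lambda=2^{-s}$.
\item Suppose that $f$ is non-constant and invariant under a transitive group of permutations of the coordinates. Then Theorem \ref{thm.general} applies with $m=n$ and $\lambda=\Var(f)/n$, and its conclusion holds for every $k$. So at least $n^2/(1+8\log(n/\Var(f)))$ couples have influence larger than $\Var(f)^2/(20n^3)$.
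\end{enumerate}
\end{rem}

\section{Further comments and open questions}\label{five}

\subsection{The dependence on the total influence}
We do not know whether \eqref{eq.main} holds with a right-hand side independent of $K$. In our proof, $K$ enters through the pointwise bound $\Lambda$ of Proposition \ref{prop.smooth}, which may be much larger than $M$. For balanced functions, a positive answer would contain both \eqref{eq.kkl} and its second order analogue in a single inequality.

\subsection{Transitive functions}
Does every balanced transitive Boolean function have $cn^2$ couples of influence at least $c(\log n/n)^2$? Corollary \ref{cor.main} answers this when $I(f)=O(\log n)$. When $I(f)\geq5\sqrt n\log n$, Theorem \ref{thm.general} gives $cn^2/\log n$ such couples. In general, we do not even know whether $cn^2$ couples have non-zero influence.

\subsection{Higher orders}
In view of \cite{Prz}, one may ask whether a function for which Theorem \ref{thm.kkl} is tight has a positive proportion of $d$-element sets of influence at least $c_d(\log n/n)^d$. Our argument uses that the influence of a couple controls both a mixed derivative and an event of simultaneous pivotality, see \eqref{eq.joint}. These two quantities are no longer comparable for $d\geq3$.

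\end{document}
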